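\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Exact Posterior Contraction Rates of the Indian Buffet Process and Its Phylogenetic Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Indian buffet process (IBP) and the phylogenetic Indian buffet process (pIBP) are standard priors for a binary factor matrix $Z$. With $n$ individuals, $p$ measurements and $K$ factors, Chen, Gao and Zhao showed that the posterior of $ZZ^T$ contracts at rate $n^3K^4/p$ in squared Frobenius loss when $nK^2=o(p)$. They asked for the best rate of these posteriors and for the minimax rate. We answer both questions. The posterior contracts at rate $n^3K^3/p$ once $p\ge CnK$, and it recovers $ZZ^T$ exactly once $p\ge CnK^3$. For $C\le K\le n$, the rate and both thresholds are sharp in order, for IBP and for every tree whose leaf edges are bounded below. The minimax risk is of order $(n^2K^2/p)e^{-\Theta(p/K^2)}$, so none of these priors is rate-optimal. For the two-group tree we also improve the known rate, and we prove that pIBP can be consistent where IBP is not.

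\smallskip
\textbf{Bayesian Nonparametrics, Indian Buffet Process, Binary Factor Model, Posterior Lower Bound, Minimax Rate.}
\end{abstract}

\section{Introduction}

Latent feature models describe each individual by the set of hidden features that it possesses. The Indian buffet process (IBP) \cite{GG} is the usual prior for these sets when the number of features is unknown. The phylogenetic Indian buffet process (pIBP) \cite{MGJ} extends it by placing the individuals on a tree, so that close relatives tend to share features.

The frequentist study of these priors began with Chen, Gao and Zhao \cite{CGZ}. For an $n\times K$ binary factor matrix $Z$ and $p$ measurements, they obtained the contraction rate $n^3K^4/p$ for $ZZ^T$ in squared Frobenius loss, assuming $nK^2=o(p)$. For pIBP with a well-specified two-group tree their bound is smaller. Li, Zhou, Tsui, Wei and Ji \cite{Li} later treated sparse factor matrices. All of these results are upper bounds. They do not say how well the posterior can do, nor whether a tree really helps. The best posterior rate and the minimax rate are posed as open problems in \cite[Section 7.1]{CGZ}.

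In this paper we determine both. For $K$ between a constant and $n$, the worst-case posterior error under IBP or pIBP is
\[
\begin{array}{ll}
\text{at least of order } n^2K^2 &\text{if } p\le CnK,\\[2pt]
\text{exactly of order } n^3K^3/p &\text{if } CnK\le p\le cnK^3,\\[2pt]
\text{zero} &\text{if } p\ge CnK^3.
\end{array}
\]
In the first range the posterior is no better, in order, than the estimate $0$. By contrast, $p\ge CK^2\log n$ measurements suffice for a frequentist estimator to find $ZZ^T$ exactly. For the two-group tree we improve the rate $n^3K^{4-2\beta}/p$ of \cite{CGZ} to $n^3K^{3-\beta}/p$, find the threshold for exact recovery, and separate pIBP from IBP by a lower bound.

The upper bounds combine the testing method of \cite{CGZ} with the mass function of pIBP derived in \cite{Li}. The main work lies in the lower bounds. We construct two similarity matrices that are statistically very close, although every binary factorization of the first has far less prior mass than one factorization of the second. The posterior then abandons the first matrix even when it is the truth.

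Section \ref{sec:model} gives the model and Section \ref{sec:prior} the priors. Section \ref{sec:rates} states the contraction rates. Section \ref{sec:disc} discusses related work, the minimax rate, and a prior that avoids the loss. The proofs are in the appendices.

\section{Problem Setting}\label{sec:model}

\subsection{Notation}

For a matrix, $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Frobenius norm, the spectral norm and the largest absolute entry. For a vector $w$, we write $\|w\|$ for its Euclidean norm and $w(i)$ for its $i$th entry. If $w$ is binary, $|w|$ is its number of ones. The indicator vector of a set $S$ is $\one_S$, and $e_i$ is a standard basis vector. Throughout, $n\ge2$.

\subsection{Binary Factor Model}

We observe the $n\times p$ matrix $X=ZA+W$, where $Z$ is binary and all entries of $A$ and $W$ are independent $N(0,1)$ variables. As in the main theorems of \cite{CGZ,Li}, the variances are known. The columns of $X$ are then independent with law
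\[
N(0,\Sigma),\qquad \Sigma=I+G,\qquad G=ZZ^T.
\]
The identifiable parameter is the feature similarity matrix $G$, which has integer entries. Let $\cZ_K=\{0,1\}^{n\times K}$. Zero columns are allowed, so these classes are nested. Note that $\|G\|_F^2\le n^2K^2$ on $\cZ_K$.

The true values are $Z_0,G_0,\Sigma_0$, with probability $P_0$ and expectation $E_0$. We put $\Delta=G-G_0$ and write $\cL_G$ for the likelihood ratio of $G$ to $G_0$.

\section{Tree Structured Indian Buffet Process Prior}\label{sec:prior}

\subsection{IBP and pIBP}

Take a rooted tree with $n$ leaves, each at distance $1$ from the root. Given $\pi\in(0,1)$, switch on the edges independently, an edge of length $x$ with probability $1-(1-\pi)^x$. Give a leaf the value $1$ if some edge on its path to the root is on, and $0$ otherwise. This defines a law $Q_\pi$ on $\{0,1\}^n$ with Bernoulli$(\pi)$ marginals.

Draw $\alpha\sim\mathrm{Gamma}(1,1)$ and then independent $v_j\sim\mathrm{Beta}(\alpha,1)$. Put $\pi_k=v_1\cdots v_k$, and draw the columns of $Z$ independently from $Q_{\pi_1},Q_{\pi_2},\ldots$. The law $\Pi$ of the multiset $[Z]$ of nonzero columns is the pIBP mixture studied in \cite{CGZ}. We write $\Pi(G_1)$ for $\Pi(ZZ^T=G_1)$.

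Call the tree \emph{$\tau$-regular} if every edge ending in a leaf has length at least $\tau>0$. This condition is also used in \cite{Li}. IBP is the star tree, with $\tau=1$.

\subsection{Poisson Representation}

The $-\log v_j$ are exponential with rate $\alpha$, so the $\pi_k$ form a Poisson process with intensity $\alpha\,d\pi/\pi$. Given $\alpha$, the multiplicities $N_w$ of the columns $w\ne0$ are therefore independent Poisson variables with means $\alpha\lambda(w)$, where
\begin{equation}\label{eq:lambda}
\lambda(w)=\int_0^1Q_\pi(w)\frac{d\pi}{\pi},\qquad
\Lambda:=\sum_{w\neq0}\lambda(w)\le\sum_{w\ne0}|w|\lambda(w)=n.
\end{equation}
Define the \emph{cost} of a column by $\ell(w)=\log\{(1+\Lambda)/\lambda(w)\}$, so that $\sum_{w\neq 0}e^{-\ell(w)}<1$. Let $\ell(Z)$ be the total cost of the $k$ nonzero columns of $Z$. Integrating out $\alpha$ gives, as in \cite{Li},
\begin{equation}\label{eq:pmf}
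\Pi([Z])=\frac{k!}{\prod_wN_w!}\,\frac{e^{-\ell(Z)}}{1+\Lambda}\ge\frac{e^{-\ell(Z)}}{n+1}.
\end{equation}
A Poisson variable with mean $\mu$ is at least $j$ with probability at most $\mu^j$, and $E\alpha^k=k!$. Hence, for any multiset $Y$ of $k\le n$ nonzero columns,
\begin{equation}\label{eq:contain}
\Pi([Z]\supset Y)\le k!\,(1+\Lambda)^ke^{-\ell(Y)}\le(n+1)^{2k}e^{-\ell(Y)}.
\end{equation}

\section{Posterior Contraction Rates of IBP and pIBP}\label{sec:rates}

\subsection{Two Inequalities for Discrete Priors}

Part (a) of the next lemma applies \cite[Theorem 4.1]{CGZ} to one-dimensional tests. Part (b) is a discrete form of the prior mass comparison used for posterior lower bounds by Castillo \cite{Cas}.

\begin{lemma}\label{lem:general}
Let $\Pi$ be any prior on similarity matrices.

(a) For a finite set $\mathcal U\subset\mathbb R^n\setminus\{0\}$ and $0<\delta\le1$,
\[
E_0\Pi\big(|u^T\Delta u|>\delta\,u^T\Sigma_0u\text{ for some }u\in\mathcal U\mid X\big)\le\frac{4|\mathcal U|e^{-p\delta^2/128}}{\Pi(G_0)}.
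\]

(b) For any set $U$, any $G_1$ with $\Pi(G_1)>0$, and any $h>0$,
\[
E_0\Pi(U\mid X)\le P_0(\cL_{G_1}<e^{-h})+e^h\,\Pi(U)/\Pi(G_1).
\]
If $x=\|\Sigma_0^{-1/2}(G_1-G_0)\Sigma_0^{-1/2}\|_F\le1/4$, the first term is at most $e^{px^2-h}$.
\end{lemma}

\subsection{Prior Mass}

Fix a $\tau$-regular tree and put $L=3+\log(2/\tau)$. For $w\neq0$, let $g(w)$ be the least number of edges of length at least $\tau$ whose descendant leaves together form the support of $w$. Leaf edges qualify, so $g(w)\le|w|$. Summing over the nonzero columns $w$ of $Z$, with multiplicity, define
\[
R(Z)=\log(en)+\sum_w g(w)\log\frac{en}{g(w)}.
\]

\begin{lemma}\label{lem:mass}
We have $\ell(w)\le Lg(w)\log\{en/g(w)\}\le Ln$ for all $w\neq 0$. Consequently $\Pi(ZZ^T)\ge e^{-LR(Z)}$, and $R(Z)\le n(K+1)$ on $\cZ_K$.
\end{lemma}

\subsection{Posterior Contraction Rates}

The first theorem gives an entrywise bound that adapts to the truth and to the tree.

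\begin{thm}\label{thm:upper}
Let $\Pi$ be the pIBP mixture on a $\tau$-regular tree, and put $M=128(L+3)$. For any $Z_0$, let $q=\max_i(\Sigma_0)_{ii}$. If $R\ge R(Z_0)$ and $p\ge MR$, then
\[
E_0\Pi\Big(\|G-G_0\|_\infty^2>\frac{Mq^2R}{p}\Bigm|X\Big)\le e^{-R}.
\]
In particular, $E_0\Pi(G\ne G_0\mid X)\le e^{-R}$ if $p>Mq^2R$.
\end{thm}

Our main result is that this bound gives the exact worst-case rate, whatever the tree.

\begin{thm}\label{thm:main}
Let $\Pi$ be the IBP mixture, or the pIBP mixture on any $\tau$-regular tree. There are $c,C>0$, depending only on $\tau$, such that the following hold.

(i) If $p\ge CnK$, then for every $Z_0\in\cZ_K$,
\[
E_0\Pi\Big(\|G-G_0\|_F^2>C\frac{n^3K^3}{p}\Bigm|X\Big)\le e^{-nK}.
\]

(ii) If $p\ge CnK^3$, then $E_0\Pi(G\ne G_0\mid X)\le e^{-nK}$ for every $Z_0\in\cZ_K$.

(iii) If $C\le K\le n$ and $1\le p\le cnK^3$, then for some $Z_0\in\cZ_K$,
\[
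E_0\Pi\Big(\|G-G_0\|_F^2\le c\min\Big\{n^2K^2,\frac{n^3K^3}{p}\Big\}\Bigm|X\Big)\le3e^{-cnK}.
\]
\end{thm}

Part (i) removes a factor $K$ from both the rate and the hypothesis of \cite[Theorem 4.3]{CGZ}. Part (iii) shows that nothing more can be removed. Its conclusion is strong: almost all of the posterior lies outside the stated ball.

The idea behind (iii) is as follows. If binary vectors $a_1,\ldots,a_b$ and $z$ satisfy $\sum_ka_k=\rho z$, then
\begin{equation}\label{eq:flip}
\sum_k(z-a_k)(z-a_k)^T=\sum_ka_ka_k^T+t\,zz^T,\qquad t=b-2\rho.
\end{equation}
We choose $b\asymp t\asymp K$ and arrange that the columns on the left cost less than those on the right, by an amount of order $nK$. The truth is the right side with $d$ copies of $z$ removed. A rigidity lemma shows that no matrix near this truth has a comparably cheap factorization. Restoring the $d$ copies loses only about $pd^2/K^2$ in log-likelihood, so the prior prevails as long as $d^2\lesssim nK^3/p$. The resulting loss is of order $n^2d^2$.

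\subsection{Two-Group Tree}

Let $n$ be even and split the individuals into halves $S_1,S_2$. The two-group tree joins the root to two group nodes by edges of length $\eta\in(0,1)$, and joins each group node to its members by edges of length $1-\eta$. Let $\cZ_{K,K^*}$ consist of the matrices in $\cZ_K$ whose columns, with at most $K^*$ exceptions, equal $\one_{S_1}$ or $\one_{S_2}$. This is the factor decomposition used in the proof of \cite[Theorem 4.2]{CGZ}, where a group-specific factor is possessed by its whole group.

\begin{thm}\label{thm:group}
Let $\Pi_\eta$ be the two-group pIBP mixture and $\Pi_{\rm IBP}$ the IBP mixture. Put $R^*=nK^*+K\log(en)$. There are $c,C>0$, depending only on $\eta$, such that the following hold.

(i) If $p\ge CR^*$, then for every $Z_0\in\cZ_{K,K^*}$,
\[
E_0\Pi_\eta\Big(\|G-G_0\|_F^2>C\frac{n^2K^2R^*}{p}\Bigm|X\Big)\le e^{-R^*}.
\]
If $p\ge CK^2R^*$, then $E_0\Pi_\eta(G\ne G_0\mid X)\le e^{-R^*}$.

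(ii) Suppose that $C\le K^*\le\min(K,n)$ and $K\log n\le cnK^*$, so that $R^*\asymp nK^*$. If $CnK^2/K^*\le p\le cnK^2K^*$, then for some $Z_0\in\cZ_{K,K^*}$,
\[
E_0\Pi_\eta\Big(\|G-G_0\|_F^2\le c\frac{n^3K^2K^*}{p}\Bigm|X\Big)\le3e^{-cnK^*}.
\]

(iii) If $K\ge C$, $K^*\le cK$ and $p\le cnK$, then for every $Z_0\in\cZ_{K,K^*}$,
\[
E_0\Pi_{\rm IBP}\big(\|G-G_0\|_F\le nK/16\mid X\big)\le3e^{-cnK}.
\]
\end{thm}

Under the assumptions $K^*\lesssim K^{1-\beta}$ and $K^{2\beta}\lesssim n$ of \cite[Theorem 4.4]{CGZ}, where $0<\beta<1$, we have $R^*\lesssim nK^{1-\beta}$. Part (i) then replaces the rate $n^3K^{4-2\beta}/p$ by $n^3K^{3-\beta}/p$. It needs $p$ to be at least a constant times $nK^{1-\beta}$, in place of $nK^{2-2\beta}=o(p)$. In the range of part (ii), this rate and the threshold for exact recovery are sharp.

Parts (i) and (iii) prove that the tree helps. When $R^*\ll p\le cnK$, the normalized error $\|G-G_0\|_F/(nK)$ tends to zero under pIBP and stays above $1/16$ under IBP. If $K^*=0$ and $K$ is a large constant, pIBP recovers $G_0$ from $O(\log n)$ measurements, while IBP needs order $n$.

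\section{Discussion}\label{sec:disc}

\subsection{Related Work}

The closest result after \cite{CGZ} is \cite[Theorem 1]{Li}. In our notation, it assumes that each column of $Z_0$ has at most $s=o(n)$ ones. It gives the spectral norm rate
\[
\max(1,\|G_0\|)\sqrt{\max\{n,sK\log(n+1)\}/p},
\]
provided that this tends to zero. Since $G$ has integer entries, the conclusion amounts to exact recovery. Theorem \ref{thm:upper} gives exact recovery from $p\ge Cq^2sK\log(en/s)$, where $q\le1+\|G_0\|$. It therefore contains that result, drops the term $n$, and replaces the spectral norm by the largest diagonal entry.

Posterior rates for factor models with real sparse loadings appear in \cite{Pati,GZ,OK}. Gu, Huang and Xu \cite{Gu} recover binary features by a spectral method, under identifiability conditions that are not imposed here. It is known that a feature shared by everyone makes the factorization ambiguous, because other features can be complemented \cite{Suz,Gu}. Identity \eqref{eq:flip} is a second-moment form of this fact, familiar from complements of block designs. Our vectors $a_k$ come from the circulant solutions of the matrix equations studied in perfect graph theory \cite{CGPW}. One step of our rigidity lemma is the classical description of equidistant sets in the hypercube; see \cite{DL}. We know of no earlier lower bound on the contraction rate of $ZZ^T$ under these priors.

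\subsection{Minimax Rate}

Let $\mathcal M=\inf_{\hat G}\sup_{Z_0\in\cZ_K}E_0\|\hat G-G_0\|_F^2$. Rounding is a classical way to estimate an integer parameter \cite{Ham}, and it is optimal here.

\begin{thm}\label{thm:minimax}
There are universal $c,C>0$ such that, for all $n,K\ge2$ and $p\ge1$,
\[
c\,\frac{n^2K^2}{p}e^{-Cp/K^2}\le\mathcal M\le C\,\frac{n^2K^2}{p}e^{-cp/K^2}.
\]
If $K\to\infty$ and $p/K^2\to\infty$, then $\mathcal M=n^2\exp\{-(1+o(1))p/(16K^2)\}$. The upper bounds are attained by rounding each entry of $p^{-1}XX^T-I$ to the nearest integer. This estimator equals $G_0$ with probability at least $1-2n^2e^{-cp/K^2}$.
\end{thm}

Thus neither IBP nor pIBP is rate-optimal. For $K^2\log n\ll p\le cnK$ and large $K$, rounding is exactly right with high probability, while the worst-case posterior error is at least of order $n^2K^2$.

\subsection{A Flat Prior on Similarity Matrices}

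The term $n^3K^3/p$ comes from large ratios between the prior masses of nearby similarity matrices. It disappears when these masses are made equal. Let $\bar\Pi$ be uniform on the set of distinct matrices $ZZ^T$ with $Z\in\cZ_{\bar K}$, where $\bar K=\lfloor p/(32n)\rfloor$. This prior does not depend on $K$.

\begin{thm}\label{thm:flat}
If $p\ge32nK$, then for every $Z_0\in\cZ_K$,
\[
E_0\bar\Pi(G\ne G_0\mid X)\le e^{-p/32}+6n^2\exp\Big\{-\frac{p}{64(K+1)^2}\Big\}.
\]
\end{thm}

In particular, this posterior recovers $G_0$ exactly under the hypothesis $nK^2=o(p)$ of \cite{CGZ}. We make no claim about computing it.

Some cases remain open. Theorem \ref{thm:main}(iii) requires $K\le n$, and its constants are far from optimized. For $p<CnK$ we bound the worst-case posterior error only from below. We do not know the exact two-group rate outside the range of Theorem \ref{thm:group}(ii).

\begin{thebibliography}{99}
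\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Cas} I. Castillo. Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 2008.
\bibitem{CGZ} M. Chen, C. Gao and H. Zhao. Posterior contraction rates of the phylogenetic Indian buffet processes. \emph{Bayesian Anal.} 11, 2016. arXiv:1307.8229.
\bibitem{CGPW} V. Chv\'atal, R. L. Graham, A. F. Perold and S. H. Whitesides. Combinatorial designs related to the strong perfect graph conjecture. \emph{Discrete Math.} 26, 1979.
\bibitem{DL} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{GZ} C. Gao and H. H. Zhou. Rate-optimal posterior contraction for sparse PCA. \emph{Ann. Statist.} 43, 2015.
\bibitem{GPV} C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. \emph{STOC}, 2008.
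\bibitem{GG} T. L. Griffiths and Z. Ghahramani. Infinite latent feature models and the Indian buffet process. \emph{NIPS}, 2005.
\bibitem{Gu} Y. Gu, C. Huang and Z. Xu. CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930, 2026.
\bibitem{Ham} J. M. Hammersley. On estimating restricted parameters. \emph{J. Roy. Statist. Soc. B} 12, 1950.
\bibitem{Li} T. Li, T. Zhou, K.-W. Tsui, L. Wei and Y. Ji. Posterior contraction rate of sparse latent feature models with application to proteomics. arXiv:1909.09261, 2019.
\bibitem{MGJ} K. T. Miller, T. L. Griffiths and M. I. Jordan. The phylogenetic Indian buffet process: a non-exchangeable nonparametric prior for latent features. \emph{UAI}, 2008.
\bibitem{OK} I. Ohn and Y. Kim. Posterior consistency of factor dimensionality in high-dimensional sparse factor models. \emph{Bayesian Anal.} 17, 2022.
\bibitem{Pati} D. Pati, A. Bhattacharya, N. S. Pillai and D. Dunson. Posterior contraction in sparse Bayesian factor models for massive covariance matrices. \emph{Ann. Statist.} 42, 2014.
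\bibitem{Suz} R. Suzuki, S. Takahashi, M. Petladwala and S. Kohmoto. Solving non-identifiable latent feature models. arXiv:1809.03776, 2018.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Preparatory Lemmas}

The four lemmas below are proved in Appendix \ref{sec:tech}. Define
\[
\cN_\epsilon=\{G:\|\Sigma_0^{-1/2}(G-G_0)\Sigma_0^{-1/2}\|\le\epsilon\}.
\]

\begin{lemma}\label{lem:local}
Suppose that $b\ge5$ and $\Pi(G_0)\ge e^{-A_0nb}$. If $\epsilon=2\sqrt{128(A_0+2)nb/p}\le2$, then $E_0\Pi(\cN_\epsilon^c\mid X)\le e^{-nb}$.
\end{lemma}

Call $v\in\{\pm1\}^n$ \emph{light} if $\Pi(v^TGv\ge x)\le2e^{-x/(4n)}$ for all $x$.

\begin{lemma}\label{lem:light}
Every pIBP mixture has a light vector. Under the IBP mixture, $\one_{S_1}-\one_{S_2}$ is light.
\end{lemma}

Next we define the \emph{circular design}. Take integers $r\ge4$, $\rho\ge1$, $b=r\rho+1$ and $m\ge b$. Take an ordered set $T=(i_0,\ldots,i_{m-1})$ of individuals, and put $z=\one_T$. Give $i_j$ the label $\lfloor jb/m\rfloor\in\mathbb Z_b$. Every label occurs. For $k\in\mathbb Z_b$, let $a_k$ be the indicator of the members of $T$ with label in $\{k-\rho+1,\ldots,k\}$.

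The number $s_k=|a_k|$ counts equally spaced points in an arc, so it is $\lfloor\rho m/b\rfloor$ or $\lceil\rho m/b\rceil$. Hence
\begin{equation}\label{eq:design}
\sum_ka_k=\rho z,\qquad\sum_ks_k=\rho m,\qquad1\le s_k\le2m/r\le m/2.
\end{equation}
Identity \eqref{eq:flip} holds with $t=b-2\rho\ge b/2$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $Z_0$ consist of the $a_k$, $k\in\mathbb Z_b$, and any further columns that are constant on $T$. Let $Z$ be any binary matrix with $ZZ^T\in\cN_\epsilon$, where $\epsilon<1/(2r+2)$.

(a) Rows that vanish in $Z_0$ vanish in $Z$, and rows that are equal in $Z_0$ are equal in $Z$.

(b) There are $b$ columns $w_k$ of $Z$ and signs $\sigma_k$ such that, on $T$, $w_k=a_k$ if $\sigma_k=1$ and $w_k=z-a_k$ if $\sigma_k=-1$. All other columns of $Z$ are constant on $T$.

(c) For each individual $i$, the integers $\sigma_kw_k(i)-a_k(i)$ take a single value, except for at most $5r^2\epsilon^2(\Sigma_0)_{ii}$ indices $k$.
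\end{lemma}

\begin{lemma}[Cost gap]\label{lem:gap}
Let the tree be $\tau$-regular, let $r=\lceil2e^{6L+4}\rceil$, and let $b=r\rho+1\le n/2$. There is a circular design with $m\ge n/2$ and
\[
\ell_*:=\sum_k\ell(a_k)+t\,\ell(z)\ge\sum_k\ell(z-a_k)+nb/r.
\]
\end{lemma}

\subsection{Proofs of Lemmas \ref{lem:general} and \ref{lem:mass}}

\begin{proof}[Proof of Lemma \ref{lem:general}]
Bayes' formula gives, for every $G_1$ with positive mass,
\begin{equation}\label{eq:bayes}
\Pi(U\mid X)\le\frac{\sum_{G\in U}\Pi(G)\cL_G}{\Pi(G_1)\cL_{G_1}}.
\end{equation}

(a) Fix $u$ and let $V=\|X^Tu\|^2/(p\,u^T\Sigma_0u)$. Under $G$ we have $V\sim\kappa\chi_p^2/p$, where $\kappa=u^T\Sigma u/u^T\Sigma_0u$. Test $G_0$ against $U=\{|\kappa-1|>\delta\}$ by rejecting when $|V-1|>\delta/2$. An error of either kind forces $|\chi_p^2/p-1|\ge\delta/4$. By the standard bound $P(|\chi^2_p/p-1|\ge x)\le2e^{-px^2/8}$ for $0<x<1$, each error has probability at most $2e^{-p\delta^2/128}$. On the acceptance region use \eqref{eq:bayes} with $G_1=G_0$. This gives $E_0\Pi(U\mid X)\le4e^{-p\delta^2/128}/\Pi(G_0)$. Now sum over $u$.

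(b) Apply \eqref{eq:bayes} on $\{\cL_{G_1}\ge e^{-h}\}$ and use $E_0\cL_G=1$. Let $x_j$ be the eigenvalues of $\Sigma_0^{-1/2}(G_1-G_0)\Sigma_0^{-1/2}$. If $x\le1/4$, a Gaussian integral gives
\[
E_0\cL_{G_1}^{-1}=\prod_j\Big(1+\frac{x_j^2}{1+2x_j}\Big)^{p/2}\le e^{px^2}.
\]
Markov's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
The column $w$ results if its $g=g(w)$ defining edges are on and all others are off. The total edge length is at most $n$, and $1-(1-\pi)^x\ge x\pi$ for $0\le x\le1$. Therefore
\[
\lambda(w)\ge\tau^g\int_0^1\pi^{g-1}(1-\pi)^n\,d\pi=\frac{\tau^g}{g\binom{n+g}{g}}\ge\frac1g\Big(\frac{\tau g}{2en}\Big)^g.
\]
So $\ell(w)\le\log(n+1)+\log g+g\log(2/\tau)+g\log(en/g)$. For $1\le g\le n$ we have $\max\{g,\log(en)\}\le g\log(en/g)\le n$. This proves the bound on $\ell(w)$. The rest follows from \eqref{eq:pmf}.
\end{proof}

\subsection{Proofs of the Upper Bounds}

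\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:general}(a), with $\delta^2=MR/p$, to the $n^2$ vectors $e_i+e_j$ ($i\le j$) and $e_i-e_j$ ($i<j$). Since $4n^2\le e^{2R}$ and $\Pi(G_0)\ge e^{-LR}$, the exceptional set has expected posterior mass at most $e^{-R}$. Outside it, polarization gives
\[
|\Delta_{ij}|\le\delta\{(\Sigma_0)_{ii}+(\Sigma_0)_{jj}\}/2\le\delta q.
\]
If $\delta q<1$, the integer matrix $\Delta$ is zero.
\end{proof}

On $\cZ_K$ we have $q\le2K$, and always $\|\Delta\|_F\le n\|\Delta\|_\infty$. Taking $R=2nK$ proves Theorem \ref{thm:main}(i) and (ii). For the two-group tree take $\tau=\min(\eta,1-\eta)$. Then $g(\one_{S_1})=g(\one_{S_2})=1$, so $R(Z_0)\le2R^*$ on $\cZ_{K,K^*}$. Taking $R=2R^*$ proves Theorem \ref{thm:group}(i).

\subsection{Proofs of the Lower Bounds}

We begin with small $p$.

\begin{lemma}\label{lem:small}
Let the tree be $\tau$-regular, let $v$ be light, and put $\gamma=1/(768L)$. Suppose that $K\ge3/\gamma$ and $p\le\gamma nK/1024$. Suppose that all but at most $\gamma K$ columns of $Z_0\in\cZ_K$ have at least $n/2$ ones and equal $\one_{\{v=1\}}$ or $\one_{\{v=-1\}}$. Then
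\[
E_0\Pi(\|\Delta\|_F\le nK/16\mid X)\le3e^{-\gamma nK/1024}.
\]
\end{lemma}

\begin{proof}
Let $U=\{\|\Delta\|_F\le nK/16\}$. We have $v^TG_0v\ge n^2K/8$ and $|v^T\Delta v|\le n\|\Delta\|_F$. So $v^TGv\ge n^2K/16$ on $U$, and $\Pi(U)\le2e^{-nK/64}$.

Form $Z_1$ from $Z_0$ by reducing the multiplicities $k_\pm$ of the two indicator columns to $\lceil\gamma k_\pm\rceil$. It has at most $2\gamma K+2$ columns, so Lemma \ref{lem:mass} gives $\Pi(G_1)\ge e^{-3\gamma LnK}=e^{-nK/256}$.

The eigenvalues $\kappa_j$ of $\Sigma_0^{-1/2}(I+G_1)\Sigma_0^{-1/2}$ lie in $[\gamma,1]$, and at most two differ from $1$. Under $P_0$, with independent chi-square variables,
\[
2\log\cL_{G_1}=\sum_{j=1}^2\{(1-\kappa_j^{-1})\chi^2_{p,j}-p\log\kappa_j\}\ge-\chi^2_{2p}/\gamma.
\]
Since $Ee^{\chi^2_{2p}/4}=2^p$, we get $P_0(\cL_{G_1}<e^{-h})\le2^pe^{-\gamma h/2}$. Apply Lemma \ref{lem:general}(b) with $h=nK/256$.
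\end{proof}

Lemmas \ref{lem:light} and \ref{lem:small} prove Theorem \ref{thm:group}(iii).

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Put $c_1=\gamma/1024$. If $p\le c_1nK$, take a light $v$, and let $Z_0$ consist of $K$ copies of the indicator of the larger of $\{v=1\}$ and $\{v=-1\}$. Lemma \ref{lem:small} gives the claim. From now on let $p>c_1nK$.

\emph{Step 1: the truth and its competitor.} Take $r$ from Lemma \ref{lem:gap}, and put $\theta=1/(12\sqrt r)$ and $C_1=2\sqrt{128(3L+2)}$. Fix $\omega_0>0$, depending only on $\tau$, such that
\begin{equation}\label{eq:omega}
C_1\omega_0<\frac1{2r+2},\qquad5r^2C_1^2\omega_0\le\frac\theta4,\qquad\theta\omega_0\le\frac1{12Lr}.
\end{equation}
Let $c_2=\min(1/2,c_1\omega_0^2)$, and let $b=r\rho+1$ be the largest integer of this form not exceeding $c_2K$. If $C$ is large, then $\rho\ge1$, $b\ge c_2K/2$ and $6\log(n+1)\le n/(4r)$. Also $2b\le K\le n$. Put
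\[
\omega=\sqrt{nb/p}\le\omega_0,\qquad d=\lfloor\theta b\omega\rfloor,\qquad\epsilon=C_1\omega.
\]
If $c$ is small, $p\le cnK^3$ implies $\theta b\omega\ge1$. Therefore
\[
\theta b\omega/2\le d\le b/(12Lr)\le t/2.
\]

Take the design of Lemma \ref{lem:gap}. Let $Z_0$ consist of the $a_k$ and $t-d$ copies of $z$. It has at most $2b\le K$ columns. Let $Z_1$ consist of the $z-a_k$. By \eqref{eq:flip},
\[
G_1=G_0+d\,zz^T.
\]
Since $\Pi(G_0)\ge e^{-3Lnb}$, Lemma \ref{lem:local} gives $E_0\Pi(\cN_\epsilon^c\mid X)\le e^{-nb}$. It remains to bound the posterior mass of
\[
U=\cN_\epsilon\cap\{\|\Delta\|_F<nd/4\}.
\]

\emph{Step 2: the factorizations of matrices in $U$.} Let $ZZ^T\in U$. By Lemma \ref{lem:rigid}(a) and (b), there are $F\subset\mathbb Z_b$ and $j\ge0$ such that the nonzero columns of $Z$ are $a_k$ for $k\notin F$, $z-a_k$ for $k\in F$, and $j$ copies of $z$.

For $i\in T$, the integer in Lemma \ref{lem:rigid}(c) equals $-1$ on $F$ and $0$ off $F$. Moreover $(\Sigma_0)_{ii}=1+\rho+t-d\le b$, and $5r^2\epsilon^2b\le\theta b\omega/4\le d/2$ by \eqref{eq:omega}. Hence either $|F|\le d/2$ or $|F|\ge b-d/2$.

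Since $\|z\|^2=m\ge n/2$, the quantity
\[
D:=\frac{z^T\Delta z}{m^2}=\sum_{k\in F}\Big(1-\frac{2s_k}{m}\Big)+j-(t-d)
\]
satisfies $|D|\le\|\Delta\|_F/m<d/2$. By \eqref{eq:design}, the numbers $1-2s_k/m$ lie in $[0,1]$ and sum to $t$ over all $k$. If $|F|\ge b-d/2$, then $D\ge(t-d/2)-(t-d)=d/2$, which is impossible. So $|F|\le d/2$, and then $D>-d/2$ gives $j\ge t-2d$.

\emph{Step 3: the prior ratio.} By Step 2, $[Z]$ contains the $a_k$ with $k\notin F$ and $t-2d$ copies of $z$. This multiset has at most $2b$ columns and costs at least $\ell_*-3dLn$. A union bound over $F$ and \eqref{eq:contain} give
\[
\Pi(U)\le2^b(n+1)^{4b}e^{-\ell_*+3dLn}.
\]
By \eqref{eq:pmf} and Lemma \ref{lem:gap}, $\Pi(G_1)\ge(n+1)^{-1}e^{-\ell_*+nb/r}$. Hence
\[
\Pi(U)/\Pi(G_1)\le(n+1)^{6b}e^{3dLn-nb/r}\le e^{-nb/(2r)}.
\]

\emph{Step 4: the likelihood ratio.} From $\Sigma_0\succeq(t-d)zz^T$ we get $z^T\Sigma_0^{-1}z\le1/(t-d)\le4/b$. So in Lemma \ref{lem:general}(b) we have $x\le4d/b\le1/4$ and $px^2\le16\theta^2nb\le nb/(8r)$. With $h=nb/(4r)$, we obtain
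\[
E_0\Pi(\|\Delta\|_F<nd/4\mid X)\le e^{-nb}+e^{-nb/(8r)}+e^{-nb/(4r)}.
\]
Finally, $(nd/4)^2\ge\theta^2n^3b^3/(64p)$ and $b\ge c_2K/2$. The claim follows for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:group}(ii)]
Write $\Pi=\Pi_\eta$. Use the circular design with $r=4$, $T=S_1$ and $m=n/2$. Let $b=4\rho+1$ be the largest such integer not exceeding $K^*/4$, so that $b\ge K^*/8$. Write $z=\one_{S_1}$ and $z'=\one_{S_2}$, and put
\[
\omega=\sqrt{nb/p},\qquad d=\lfloor K\omega/100\rfloor.
\]
The lower bound on $p$ gives $K\omega\le b\sqrt{8/C}$. Thus $\omega$ and $d/b$ are as small as we wish when $C$ is large. For small $c$, the upper bound on $p$ gives $d\ge1$, and so $d\ge K\omega/200$.

Let $Z_0$ consist of the $a_k$, $\rho-d$ copies of $z+z'$, $J$ copies of $z$ and $J'$ copies of $z'$. Here $|J-J'|\le1$ and the total number of columns is $K$. Then $Z_0\in\cZ_{K,K^*}$ and $J,J'\ge K/4\ge b$. Let $Z_1$ consist of the $a_k+z'$, $J+\rho-d$ copies of $z$, and $J'+\rho-d-b$ copies of $z'$. By \eqref{eq:design},
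\[
G_1-G_0=d(zz'^T+z'z^T).
\]
In Lemma \ref{lem:general}(b) we therefore have $x\le2d/\sqrt{JJ'}\le8d/K\le1/4$ and $px^2\le nb/80$.

For $c\le1$ we have $R^*\le32nb$. Lemmas \ref{lem:mass} and \ref{lem:local} give $E_0\Pi(\cN_\epsilon^c\mid X)\le e^{-nb}$ with $\epsilon=C_2\omega$. Here and below, $C_2,C_3,C_4$ depend only on $\eta$. For large $C$ we have $\epsilon<1/10$ and $80\epsilon^2(K+1)\le d/2$.

Let $ZZ^T\in U:=\cN_\epsilon\cap\{\|\Delta\|_F<nd/4\}$. By Lemma \ref{lem:rigid}(a), each $w_k$ is constant on $S_2$. By part (c) with $i\in S_2$, this constant is the same for all but at most $d/2$ indices $k$. Suppose that it is $1$. Since $z^Tw_k\ge s_k$, we get $z^TGz'\ge(\rho-d/2)m^2$, whereas $z^TG_0z'=(\rho-d)m^2$. This gives $\|\Delta\|_F\ge dm/2=nd/4$, a contradiction. So $Z$ contains $a_k$ or $z-a_k$ for all but at most $d/2$ indices $k$.

A column $w$ with $|w|<n/2$ requires both group edges to be off, so its cost depends only on $|w|$. Since $\sum_w e^{-\ell(w)}<1$, it follows that $\ell(w)\ge\log\binom n{|w|}$. Both $a_k$ and $z-a_k$ thus cost at least $\log\binom n{s_k}$. By \eqref{eq:contain},
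\[
\Pi(U)\le3^b(n+1)^{2b}e^{dn}\prod_k\binom n{s_k}^{-1}.
\]

To produce $a_k+z'$, switch on the edge to $S_2$, switch off the edge to $S_1$, and set the leaf edges in $S_1$ according to $a_k$. Substituting $y=1-(1-\pi)^{1-\eta}$ and writing $j=\lceil2\eta/(1-\eta)\rceil$, we obtain
\[
\lambda(a_k+z')\ge\frac{\eta}{1-\eta}\int_0^1y^{s_k}(1-y)^{m-s_k+j}\,dy\ge\frac{\eta}{(m+j+1)^{j+1}}\binom m{s_k}^{-1}.
\]
The other columns of $Z_1$ number at most $2K$ and cost at most $L\log(en)$ each. So $\Pi(G_1)\ge n^{-C_3K}\prod_k\binom m{s_k}^{-1}$. Now $\binom{2m}{s}\ge2^s\binom ms$ and $\sum_ks_k=\rho m\ge nb/10$. Hence
\[
\Pi(U)/\Pi(G_1)\le2^{-nb/10}e^{dn}n^{C_4K}\le e^{-nb/20},
\]
because $d/b$ is small and $K\log n\le8cnb$. Lemma \ref{lem:general}(b) with $h=nb/40$ now gives $E_0\Pi(\|\Delta\|_F<nd/4\mid X)\le3e^{-nb/80}$. Since $(nd/4)^2\ge n^3K^2b/(800^2p)$, the claim follows.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:minimax} and \ref{thm:flat}}

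In this subsection $q=K+1$. We use the fact that the Hellinger affinity of $N(0,v_0)$ and $N(0,v_1)$ is $(1-y^2)^{1/4}$, where $y=(v_0-v_1)/(v_0+v_1)$.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bound.} Let $D=(p^{-1}XX^T-\Sigma_0)_{ij}$. The product $X_{i1}X_{j1}$ has the law of $\mu_+\xi_1^2+\mu_-\xi_2^2$, where $\xi_1,\xi_2$ are independent standard normal and $2\mu_\pm=(\Sigma_0)_{ij}\pm\sqrt{(\Sigma_0)_{ii}(\Sigma_0)_{jj}}$. Here $\mu_+^2+\mu_-^2\le q^2$. Thus $\log E_0e^{spD}\le ps^2q^2/(1-2|s|q)$ for $|s|<1/(2q)$. The sub-gamma tail bound \cite[Section 2.4]{BLM} gives
\[
P_0(|D|\ge x)\le2\exp\{-px^2/(4q^2+4qx)\}.
\]
Taking $x=1/2$ and a union bound proves the claim on exact recovery. Integrating the tail gives $(E_0D^{2k})^{1/k}\le C_kq^2/p$.

The rounded entry is correct if $|D|<1/2$, and its error is at most $2|D|$ otherwise. By H\"older's inequality, for every integer $k\ge2$,
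\[
E_0\|\hat G-G_0\|_F^2\le8C_k\frac{n^2q^2}{p}\exp\Big\{-\Big(1-\frac1k\Big)\frac{p}{16q^2+8q}\Big\}.
\]
Take $k=2$ for the general bound, and arbitrarily large fixed $k$ for the sharp exponent.

\emph{Lower bound.} Let $d=\lceil K/(4\sqrt p)\rceil\le K/2$. Compare $K$ all-ones columns with $K-d$ all-ones columns. The two laws differ only in the variances $v_0=1+nK$ and $v_1=1+n(K-d)$ along the all-ones direction. So $y\le d/(2K-d)\le1/3$.

Let $f_0,f_1$ be the two densities of $X$. Under the law proportional to $\sqrt{f_0f_1}$, the variable $\log(f_0/f_1)$ is distributed as $y\chi_p^2-p\operatorname{artanh}y$. Its mean absolute value is at most $y\sqrt{2p}+py^3$. Since $\min(f_0,f_1)=\sqrt{f_0f_1}\,e^{-|\log(f_0/f_1)|/2}$, the two-point bound and Jensen's inequality give
\[
\mathcal M\ge\frac{n^2d^2}{4}\int\min(f_0,f_1)\ge\frac{n^2d^2}{4}(1-y^2)^{p/4}e^{-y\sqrt p-py^3}.
\]
The general bound follows from $d^2\ge K^2/(16p)$ and $py^2\le1/8+2p/K^2$. If $K\to\infty$ and $p/K^2\to\infty$, then eventually $d=1$ and $y\le1/(2K-1)$, which gives the sharp exponent.
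\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Since the prior is uniform,
\[
\bar\Pi(G\ne G_0\mid X)\le\min\Big(1,\sum_{G\ne G_0}\cL_G\Big)\le\sum_{G\ne G_0}\cL_G^{1/2}.
\]
If $\kappa_j$ are the eigenvalues of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$, then
\[
E_0\cL_G^{1/2}\le\exp\Big\{-\frac p4\sum_j\Big(\frac{\kappa_j-1}{\kappa_j+1}\Big)^2\Big\}.
\]
The matrices with some $\kappa_j>3$ contribute at most $2^{n\bar K}e^{-p/16}\le e^{-p/32}$. Each of the others contributes at most $e^{-pH(\Delta)/64}$, where $H(\Delta)=\|\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}\|_F^2$.

We sum this over all symmetric integer matrices, by the Gram--Schmidt argument used for Gaussian sums on lattices \cite{GPV}. List the $N=n(n+1)/2$ free entries of $\Delta$ as $x_1,\ldots,x_N$. For real $x$, the Cauchy--Schwarz inequality gives $H(x)\ge x_j^2/q^2$ for each $j$. Completing squares,
\[
H(x)=\sum_jd_j\{x_j-\varphi_j(x_1,\ldots,x_{j-1})\}^2,
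\]
where the $\varphi_j$ are linear and $d_j=\min\{H(x):x_1=\cdots=x_{j-1}=0,\ x_j=1\}\ge q^{-2}$.

By Poisson summation, $\sum_{k\in\mathbb Z}e^{-a(k-s)^2}$ is largest at $s=0$. Put $a=p/(64q^2)$. We may assume that $3Ne^{-a}\le1$, since the theorem is trivial otherwise. Summing over $x_N,\ldots,x_1$ in turn gives
\[
\sum_{x\in\mathbb Z^N\setminus\{0\}}e^{-pH(x)/64}\le\Big(\sum_{k\in\mathbb Z}e^{-ak^2}\Big)^N-1\le(1+3e^{-a})^N-1\le6Ne^{-a}.\qedhere
\]
\end{proof}

\section{Proofs of Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Take a $1/4$-net $\mathcal V$ of the unit sphere with at most $9^n$ points. Every symmetric $B$ satisfies $\|B\|\le2\max_{v\in\mathcal V}|v^TBv|$. Apply Lemma \ref{lem:general}(a) with $\mathcal U=\Sigma_0^{-1/2}\mathcal V$ and $\delta=\epsilon/2$, and use $4\cdot9^n\le e^{nb}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:light}]
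Put $\psi(v)=\sum_w\lambda(w)\{e^{(v^Tw)^2/(4n)}-1\}$. If $\psi(v)\le1/2$, the Poisson representation gives
\[
\int e^{v^TGv/(4n)}\,d\Pi=Ee^{\alpha\psi(v)}\le2,
\]
so $v$ is light. If $S$ is a sum of $j\le n$ independent uniform signs and $\xi$ is an independent standard normal variable, then
\[
Ee^{S^2/(4n)}=Ee^{\xi S/\sqrt{2n}}\le Ee^{j\xi^2/(4n)}=\Big(1-\frac j{2n}\Big)^{-1/2}\le1+\frac j{2n}.
\]
For uniform $v$, \eqref{eq:lambda} now gives $E\psi(v)\le\sum_w\lambda(w)|w|/(2n)=1/2$. So a light vector exists.

For IBP, match $S_1$ with $S_2$, and give the pairs independent uniform signs $(1,-1)$ or $(-1,1)$. Then $v^Tw$ is a sum of at most $|w|$ independent signs, so again $E\psi(v)\le1/2$. By exchangeability, every such $v$ has $\psi(v)=\psi(\one_{S_1}-\one_{S_2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
If $u$ is an integer vector with $u^T\Sigma_0u\le2r+2$, then $u^T\Delta u$ is an integer of absolute value less than $1$. Hence
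\begin{equation}\label{eq:exact}
\|Z^Tu\|^2=\|Z_0^Tu\|^2.
\end{equation}

(a) Apply \eqref{eq:exact} to $e_i$ for a zero row, and to $e_i-e_j$ for two equal rows.

(b) For each label $l$, choose one individual with that label, and let $f_l$ be its basis vector. Put
\[
u_k=\sum_{j=0}^{r-1}f_{k+1+j\rho},\qquad k\in\mathbb Z_b.
\]
An individual with label $l$ belongs to $a_l,\ldots,a_{l+\rho-1}$. For the $r$ individuals in $u_k$, these index sets partition $\mathbb Z_b\setminus\{k\}$. So
\begin{equation}\label{eq:dual}
a_l^Tu_k=1-\delta_{kl},\qquad z^Tu_k=r,\qquad u_{k+\rho}-u_k=f_k-f_{k+1}.
\end{equation}
For $k\ne l$ it follows that $\|Z_0^T(u_k-u_l)\|^2=2$. Also $\|u_k-u_l\|^2\le2r$. By \eqref{eq:exact}, the integer vectors $y_k=Z^Tu_k$ have pairwise squared distance $2$.

The $b-1\ge4$ vectors $y_k-y_0$, $k\ne0$, therefore have two nonzero entries each, equal to $\pm1$, and have pairwise inner product $1$. So any two of their supports meet in exactly one coordinate, where the signs agree. Four or more two-element sets that meet pairwise in exactly one element have a common element. Thus there are a vector $y_*$, signs $\sigma_k$ and distinct coordinates $j(k)$ such that
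\[
y_k=y_*-\sigma_ke_{j(k)}\qquad\text{for all }k\in\mathbb Z_b.
\]

Let $w_k$ be column $j(k)$ of $Z$. Let $w$ be either $w_k-\sigma_ka_k$ or one of the remaining columns of $Z$. Then $w^Tu_l$ does not depend on $l$. By the last identity in \eqref{eq:dual}, $w^Tf_l=w^Tf_{l+1}$ for all $l$. By (a), the entries of $w$ on $T$ depend only on the label. So $w$ is constant on $T$. Since $w_k$ is binary and $a_k$ takes both values on $T$, part (b) follows.

(c) Let $\zeta_k=\sigma_kw_k(i)-a_k(i)$, with mean $\bar\zeta$. Put $\xi_k=\zeta_k-\bar\zeta$ and $u=\sum_k\xi_ku_k$. By \eqref{eq:dual}, $u$ is orthogonal to every vector that is constant on $T$. Also $a_k^Tu=-\xi_k$ and $w_k^Tu=-\sigma_k\xi_k$. Hence
\[
u^T\Delta e_i=-\sum_k\xi_k\zeta_k=-\|\xi\|^2.
\]
The vector $u$ is a sum of $r$ vectors of norm $\|\xi\|$, so $u^T\Sigma_0u\le(r^2+1)\|\xi\|^2$. On $\cN_\epsilon$ we have $|u^T\Delta e_i|^2\le\epsilon^2(u^T\Sigma_0u)(\Sigma_0)_{ii}$. Therefore
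\[
\|\xi\|^2\le(r^2+1)\epsilon^2(\Sigma_0)_{ii}.
\]
Fix an integer nearest to $\bar\zeta$. Each $\zeta_k$ that differs from it contributes at least $1/4$ to $\|\xi\|^2$. Since $4(r^2+1)\le5r^2$, part (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $\bar\ell(s)$ be the average cost of the columns with $s$ ones. Jensen's inequality, the bound $\sum_we^{-\ell(w)}<1$ and Lemma \ref{lem:mass} give
\[
s\log(n/s)\le\log\binom ns\le\bar\ell(s)\le Ln.
\]
Choose $m\in\{1,\ldots,n\}$ to maximize $\bar\ell(m)+2Lm$. Comparison with $n$ shows that $m\ge n/2\ge b$. Maximality also gives $\bar\ell(m)-\bar\ell(m-s)\ge-2Ls$ for $1\le s<m$.

Now draw the ordered set $T$ of size $m$ uniformly at random. The vectors $a_k$, $z-a_k$ and $z$ are uniform among the columns with $s_k$, $m-s_k$ and $m$ ones, respectively. By \eqref{eq:design}, $\log(n/s_k)\ge\log(r/2)\ge6L+4$. The expectation of $\ell_*-\sum_k\ell(z-a_k)$ is therefore
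\begin{align*}
\sum_k\{\bar\ell(s_k)+\bar\ell(m)-\bar\ell(m-s_k)\}-2\rho\,\bar\ell(m)
&\ge(4L+4)\rho m-2L\rho n\\
&\ge4\rho m\ge2\rho n\ge nb/r.
\end{align*}
Some choice of $T$ attains at least this value.
\end{proof}

\end{document}
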